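# Optimal Layout of Transshipment Facilities under General Metrics and Branching Inbound Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers facilities that serve uniform demand on a plane and are supplied through a connected inbound network. The objective is the sum of set-up, inbound and outbound costs. The exact optimum has been known only for tours under the Euclidean and $L_1$ metrics. We prove that, once the inbound cost exceeds a finite threshold, a lattice supplied along straight rows attains exactly the least cost per unit area among all layouts and all connected networks, even if the network may branch freely. The outbound metric may be any norm with positive continuous curvature, and the inbound metric any differentiable norm. The result also covers every $L_p$ plane with $1<p<\infty$. For tours and spanning trees it extends to arbitrary inbound norms and to polygonal outbound norms. Two examples show that the threshold cannot be dropped. At low inbound cost, branching networks beat straight rows on the Euclidean plane, and for some pairs of smooth metrics a zigzag tour beats every tour on a lattice.

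## 1 Introduction

A transshipment system pays for its facilities, for the network that replenishes them, and for the trips between facilities and customers. Continuum models of such systems usually begin by postulating a pattern, such as congruent hexagons strung along parallel routes, and then optimize its dimensions. Their conclusions are only as good as that postulate.

Two features of practice put the postulate in doubt. First, travel is rarely Euclidean or rectilinear. Road distances are commonly fitted by $L_p$ norms (Love and Morris, 1972), and the inbound and outbound modes need not share a metric. Second, a railway or a system of forest roads need not be a tour. It may fork wherever forking saves length. Nevertheless, the classical theory of road and landing spacing (Matthews, 1942) takes parallel roads for granted.

We study the following model. Customers are spread uniformly over $\Omega=[0,T]^2$. A *design* consists of a set $X\subset\Omega$ of $N\ge1$ facilities and a finite connected graph with straight edges whose vertices include $X$. The other vertices are *junctions*, which cost nothing and serve nobody. Tours and spanning trees have no junctions. Outbound distance is measured by a norm $\|\cdot\|$ with unit ball $B$, and $d(z)=\min_{q\in X}\|z-q\|$. The network has length $L$ in a second norm $\ell$. In suitable units of length and money, the total cost is

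$$Z=N+rL+\int_\Omega d(z)\,dz, \tag{1}$$

where $r>0$ is the relative inbound cost.

A *row lattice* is a lattice $\mathbb Zu+\mathbb Zu'$ in which each point $q$ is joined to $q+u$. If $P$ denotes its fundamental parallelogram, the least cost per unit area among row lattices is

$$\mu(r)=\min_{u,u'}\frac1{|P|}\Big(1+r\ell(u)+\int_P d(z)\,dz\Big). \tag{2}$$

Here $|\cdot|$ denotes area or Euclidean length, and the minimum exists by compactness. Joining the rows along the boundary of $\Omega$ gives a tour with $Z\le\mu(r)T^2+O(T)$. The question is whether any design does better.

When $r=0$ and the metric is Euclidean, regular hexagons are optimal (Fejes Tóth, 1972; Haimovich and Magnanti, 1988). When facilities are free, parallel lines are asymptotically optimal among connected networks (Mosconi and Tilli, 2005). Cachon (2014) compared regular tessellations supplied by a tour. Carlsson and Jia (2015) showed that a honeycomb and an Archimedean spiral are asymptotically optimal in two limiting cost regimes.

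Xie and Ouyang (2015) proposed rows of elongated cyclic hexagons, placed them within 0.3% of a lower bound, and solved the $L_1$ case. They asked for the exact optimum under the Euclidean metric and under other metrics. Chen and Xie (2026) settled the Euclidean question for tours, at fixed facility density and for every routing weight. Their multipliers rely on rotational symmetry and on the straight sides of Euclidean Voronoi cells. Related $L_1$ results with a hard service radius are due to Zeng et al. (2019) and Fan (2026). We know of no exact solution with positive set-up and inbound costs for a curved non-Euclidean outbound metric, or for Euclidean networks with junctions.

This paper solves both problems for all large $r$. Let

$$A(u)=\max_{w\in B}\det(u,w),\qquad \tau_0=\max_{u\ne0}A(u)/\ell(u),$$

and let $\Theta$ be the set of Euclidean unit vectors that attain $\tau_0$. These are the directions in which a route sweeps the most area per unit cost. We call the pair of norms *regular* in either of two cases.

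- **(A)** The curve $\partial B$ is $C^1$ and strictly convex, and it is $C^2$ with positive curvature near each point whose tangent is parallel to a direction in $\Theta$.
- **(B)** Both norms are the $L_p$ norm, with $1<p<2$.

Case (A) holds for every $\ell$ when $\partial B$ has positive continuous curvature. It also holds when both norms are $L_p$ with $2<p<\infty$, because $\Theta$ then consists of the diagonals.

**Theorem 1.** *Let the pair of norms be regular and let $\ell$ be differentiable away from the origin. There is an $r_0$ such that for every $r\ge r_0$, every $T\ge1$ and every design,*

$$Z\ge\mu(r)T^2-C_rT, \tag{3}$$

*where $C_r$ depends only on $r$ and the norms. For designs without junctions, differentiability of $\ell$ is unnecessary, and the conclusion also holds whenever $B$ is a polygon.*

The constant $\mu(r)$ is thus exact at each fixed $r\ge r_0$. The main step of the proof charges each edge of the network to a thin region between two neighboring rows. Either that region is a piece of an actual lattice, or it is more expensive than necessary by a fixed factor.

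Section 2 develops a cost decomposition for arbitrary networks. Section 3 proves Theorem 1 for the Euclidean metric, and Section 4 proves the remaining cases. Section 5 describes the optimal rows and gives the two examples at low inbound cost. Section 6 concludes.

## 2 Cost Decomposition for Arbitrary Networks

### 2.1 Slack and Waste

Rows at spacing $H$ cost at least a constant times $r/H+H$ per unit area, so $\mu=\mu(r)\to\infty$ as $r\to\infty$. Divide all lengths by $\mu$ and all costs by $\mu^3$. Then

$$Z=\alpha N+\tau L+\int_\Omega d,\qquad \alpha=\mu^{-3}\to0,\quad \tau=r\mu^{-2},$$

and the best row lattice costs 1 per unit area. We must show that $Z\ge T^2-O(T)$ for $T\ge1$.

Below, $c$ and $C$ are positive constants that depend only on the norms. The symbols $o$, $O$ and $\asymp$ refer to $r\to\infty$, uniformly in $T$ and in the design. We may assume that the network is a shortest one for $X$, or a minimum spanning tree if junctions are not allowed. It is then a tree of bounded degree whose junctions have degree at least three.

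Cutting this tree at every facility splits it into *blocks*. A block $K$ has a set $X_K$ of $n_K\ge2$ facilities, and $\sum_K(n_K-1)=N-1$. A block with $n_K=2$ is a single edge, which we call a *link*. For a finite set $Y$, put

$$G(Y)=\int_0^1\big(|Y+\rho B|-|\rho B|\big)\,d\rho,\qquad M(u)=G(\{0,u\}).$$

The *slack* of a block is $\sigma(K)=(n_K-1)\alpha+\tau L(K)-G(X_K)$. For a link with vector $u$, it equals $\sigma(u)=\alpha+\tau\ell(u)-M(u)$.

Call two facilities adjacent if they belong to a common block. Let $m(z,\rho)$ be the number of connected components formed by the facilities in the ball $z+\rho B$. The *waste* at $z$ is

$$\omega(z)=\int_0^1m(z,\rho)\,d\rho-(1-d(z))\mathbf 1_\Omega(z). \tag{4}$$

Since $m\ge1$ exactly when $\rho\ge d(z)$, we have

$$\omega(z)\ge\int_0^1(m(z,\rho)-1)_+\,d\rho+(d(z)-1)_+\mathbf 1_\Omega(z), \tag{5}$$

with equality in $\Omega$. Waste therefore measures overlaps and gaps in coverage.

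The blocks form a tree, so $m$ equals the number of facilities in the ball minus $\sum_K(j_K-1)_+$, where $j_K$ of those facilities belong to $K$. Integration gives $\iint m\,d\rho\,dz=|B|/3+\sum_KG(X_K)$. This proves the following identity.

**Lemma 1.** *Every such design satisfies*

$$Z-T^2=\alpha-\frac{|B|}3+\sum_K\sigma(K)+\int_{\mathbb R^2}\omega. \tag{6}$$

The count behind Lemma 1 is that of Hunter (1976), which Chen and Xie (2026) also apply to tours. Discarding the waste leads to the idealized service regions of Xie and Ouyang (2015). Our task is to recover the waste exactly.

By the same count, the cost of one cell of a row lattice exceeds its area by $\sigma(u)+\int_P\omega$. Let $\delta(u)\ge0$ be the infimum of $\int_P\omega$ over row lattices with row vector $u$. Our normalization means that

$$\sigma(u)+\delta(u)\ge0\quad\text{for all }u\neq0, \tag{7}$$

with equality for the optimal lattice. A link can thus have negative slack, but never below $-\delta(u)$.

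### 2.2 Efficient Links

Write $\tau=(1-\varepsilon)\tau_0$. In case (A), set $p=2$ and define a small length $a$ by $a^2\log(1/a)=\varepsilon$. In case (B), define it by $a^p=\varepsilon$. Put $\theta=a^{(3p+1)/2}$. A vector or link $u$ is *efficient* if $\sigma(u)\le\theta$. All other blocks are *inefficient*.

**Lemma 2.** *Part (i) holds for any two norms, and the other parts hold for regular pairs.*

*(i) We have $\varepsilon>0$ and $\varepsilon\to0$. Moreover, $\tau\ell(u)-M(u)\ge-C\varepsilon|u|$ for all $u$. For fixed $\eta>0$ and large $r$, we have $\tau\ell(u)-M(u)\ge c_\eta|u|$ whenever $|u|\ge\eta$.*

*(ii) We have $\alpha\asymp\varepsilon a$, and $\sigma(u)\ge-o(\alpha)$ for all $u$. For some constant $\Lambda$, we have $\sigma(u)\ge\alpha/2$ when $|u|\le a/\Lambda$, and $\sigma(u)\ge\alpha+\varepsilon|u|$ when $|u|\ge\Lambda a$.*

*(iii) There are a closed symmetric set $\Theta^*\subset\Theta$ and a continuous even function $\xi^*>0$ on it such that each efficient vector is within $o(a)$ of $a\xi^*(e)e$ for some $e\in\Theta^*$. In case (B), its direction is within $O(a)$ of a coordinate axis.*

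*(iv) If $\Theta^*$ is the whole circle, then $B$ is an ellipse and $\ell$ is a multiple of $\|\cdot\|$.*

In particular, $a^{2p}=o(\theta)$, $\theta=o(\alpha)$ and $\alpha=o(a^2)$.

### 2.3 Bends and Junctions

**Lemma 3.** *Let $\partial B$ be $C^1$ and let $\gamma>0$. There are $c_\gamma,\eta_\gamma>0$ with the following property. Suppose a polygonal path has diameter at most $\eta_\gamma$, and its first and last edge vectors $e,e'$ make an angle of at least $\gamma$. Then the pairs $(z,\rho)$ with $\rho<1$ for which $z+\rho B$ contains both ends of the path, but not all of its vertices, have measure at least $c_\gamma\min(|e|,|e'|)$.*

For a path of links, every such pair has $m\ge2$ and so creates waste. For two-link paths with different middle vertices, these contributions add. Indeed, if a ball misses $j\ge1$ vertices of a tree and each of them has two neighbors in the ball, then $m\ge j+1$.

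**Lemma 4.** *If the pair is regular, $\ell$ is differentiable and $r$ is large, then every block with $n_K\ge3$ satisfies $\sigma(K)\ge c\,(\alpha n_K+\varepsilon L(K))$.*

## 3 Spatial Configuration under Euclidean Metric

Suppose that $B$ is an ellipse and $\ell$ is a multiple of $\|\cdot\|$. After a linear map and a rescaling of $r$, both norms are Euclidean and $\tau=1-\varepsilon$. The square becomes a parallelogram, which does not affect the argument.

Consider staggered rows with a small step $d_0$. The service region is a cyclic hexagon with circumradius $R_2$. Two of its sides are at distance $d_0/2$ from the facility. The other four have length $O(d_0)$ and are at a distance that we call $R_1$. Choose the row spacing so that the mean distance to the facility along a short side is 1. By the implicit function theorem, this choice is continuous in $d_0$. It gives $R_1<1<R_2$ and $R_2-R_1=O(d_0^2)$. Define

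$$\Phi(t)=\int_{|z|\le R_2,\ |z_1|\le t/2}(1-|z|)\,dz,\qquad \psi(t)=\int_{|z|\le R_2,\ |z_1|\ge t/2}\big(\max(R_1,|z|)-1\big)\,dz.$$

The derivative $\Phi'(t)$ is the length of the chord $z_1=t/2$ times the mean of $1-|z|$ on that chord. The same holds for $\psi'(t)$ with $1-\max(R_1,|z|)$. Both means are nonincreasing in $t$ and vanish at $t=2R_1$. Hence $\Phi$ is concave on $[0,2R_1]$. On the same interval $\psi$ increases, with slope $O(d_0^2)$, to its global maximum $\psi^*=\psi(2R_1)$. Also $0\le\psi^*=O(d_0^5)$.

The slope $\Phi'(d_0)$ tends to 1 as $d_0\to0$. It satisfies $\Phi'(d_0)\le M'(d_0)\le M(d_0)/d_0$, and by Lemma 2(ii) the last quantity is less than $\tau$ at $d_0=\Lambda a$. We can therefore fix $d_0\le\Lambda a$ with $\Phi'(d_0)=\tau$. The integral of $1-|z|$ over the hexagon is $\Phi(d_0)+2\psi^*$. No row lattice costs less than 1 per unit area, so

$$\alpha':=\Phi(d_0)+2\psi^*-\tau d_0\le\alpha. \tag{8}$$

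**Lemma 5.** *For every finite nonempty set $X$ and every spanning tree $\mathcal T$ on $X$,*

$$\int_{d\le R_2}\big(1-\max(R_1,d)\big)\le-\psi(0)+\sum_{e\in\mathcal T}\Big[\psi\big(\min(|e|,2R_1)\big)-\psi(0)+2\psi^*\Big].$$

Since $X\subset\Omega$, we have $\int_\Omega(1-d)\le\int_{d\le R_2}(1-d)+O(T)$. Split the integrand as

$$1-d=(R_1-d)_++\big(1-\max(R_1,d)\big).$$

Let $G_1\le G$ be defined like $G$, but with radii up to $R_1$. By the count in Lemma 1, the first term integrates to at most $C+\sum_KG_1(X_K)$. For the second term, replace each block by a spanning tree of $X_K$ with length at most $2L(K)$, and apply Lemma 5. The resulting bound is $O(T)$ plus one contribution from each block.

A link of length $t$ contributes

$$\Phi(\min(t,2R_1))+2\psi^*\le\alpha'+\tau t,$$

by concavity. Any other block contributes at most

$$G(X_K)+O(a^2)L(K)+O(a^5)n_K\le(n_K-1)\alpha+\tau L(K),$$

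by Lemma 4, since $a^2=o(\varepsilon)$ and $a^5=o(\alpha)$. Summing and using (8) gives $Z\ge|\Omega|-O(T)$.

Without junctions, the bound has the extra term $(N-1)(\alpha-\alpha')$. Applying it to the optimal row lattice shows that $\alpha'=\alpha$, so our staggered lattice is itself optimal.

**Proposition 1.** *Under the Euclidean metric and for all large $r$, staggered rows of cyclic hexagons are optimal among all connected networks, in the sense of (3).*

For tours, the optimality of these hexagons is due to Chen and Xie (2026). The new content of Proposition 1 is that junctions do not help.

## 4 Spatial Configuration under Non-Euclidean Metrics

Now consider a regular pair not covered by Section 3. By Lemma 2(iv), we can rotate the coordinates $(x,y)$ so that the vertical direction is not in $\Theta^*$. Efficient links then have bounded slopes, and their horizontal lengths are of order $a$.

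Divide the plane into unit squares. For a square $S$, let $S^+$ be the concentric square of side $D$, where $D$ is a large odd constant depending only on the norms.

**Definition 1.** A square $S$ is *heavy* if $\int_S\omega>\theta$. It is *clean* if $S^+$ lies in $\Omega$ and contains no heavy square, and every facility in $S^+$ belongs to exactly two blocks, both efficient links.

In Sections 4.1 and 4.2 we work within a bounded distance of a clean square $S$. The constant $D$ is so large that all objects considered lie well inside $S^+$. We have

$$\int_{S^+}\omega\le D^2\theta=o(a^2). \tag{9}$$

### 4.1 Rows and Seams

By Lemma 3 and (9), any two links on a path of diameter $o(1)$ have the same direction up to $o(1)$. Since slopes are bounded, the network in the concentric square of side $D/2$ consists of graphs of uniformly Lipschitz functions of $x$. They end only on leaving that square. We call them *rows*, and write $d_{\mathcal A}$ for the distance to the facilities of a row $\mathcal A$.

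Let $d'$ be the distance to the second nearest row. By (5), $\omega\ge(d-1)_++(1-d')_+$. The right side is Lipschitz, so (9) gives

$$d\le1+o(1),\qquad d'\ge1-o(1).$$

Different rows are therefore at least $2-o(1)$ apart. Strict convexity of $B$ now has two consequences. If facilities of two different rows are within $1+o(1)$ of a point, they are antipodal about that point up to $o(1)$. Also, for some $c>0$, no point is within $1+c$ of three rows.

Let $z$ lie above $\mathcal A$ with $1/2\le d_{\mathcal A}(z)\le2$, and let $q$ be a nearest facility of $\mathcal A$. The ball about $z$ through $q$ has neither neighbor of $q$ in its interior. Its tangent at $q$ is therefore parallel to the links at $q$, up to $o(1)$. The ball lies above the row up to an error $O(a)$, so $q$ is on its lower arc. Hence $\partial_yd_{\mathcal A}\ge c$ at almost every such point, and likewise $\partial_yd_{\mathcal A}\le-c$ below the row. The level set $d_{\mathcal A}=1$ thus consists of two graphs, the upper and lower *envelopes* of $\mathcal A$.

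Let $z_0$ be on the upper envelope. Just above $z_0$, the distance $d_{\mathcal A}$ exceeds the bound on $d$, so another row $\mathcal B$ has $d_{\mathcal B}(z_0)=1+o(1)$. This row is unique, and it does not change as $z_0$ moves. By antipodality, the lower envelope of $\mathcal B$ passes within $o(1)$ of $z_0$. Antipodality also shows that on any $o(1)$-neighborhood of $z_0$, the gradients of $d_{\mathcal A}$ and $-d_{\mathcal B}$ equal one fixed vector up to $o(1)$. Let $\nu\asymp1$ be its vertical component.

We call this pair of envelopes a *seam*, and the set of points vertically between them its *layer*. Different seams have disjoint layers. Let $h(x)=o(1)$ be the height of the envelope of $\mathcal B$ minus that of $\mathcal A$. Whether $h$ is positive (a gap) or negative (an overlap), integration across the layer gives

$$\int\omega(x,y)\,dy\ge(1-o(1))\,\frac\nu4\,h(x)^2. \tag{10}$$

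The same description applies to a row lattice with an efficient row vector and $h=o(1)$. All of its waste lies in the layers, and (10) is then an equality up to a factor $1+o(1)$.

Write the upper arc of $\partial B$ as $y=-g(x)$, with $g$ strictly convex. At each $x$, each envelope lies on the unit circle of some facility, which we call *active*. Let the active facilities of $\mathcal A$ and $\mathcal B$ have abscissas $x-s(x)$ and $x+t(x)$. Then

$$h'=g'(s)-g'(t). \tag{11}$$

Two translates of $g$ cross at most once, so the active facilities advance monotonically along their rows. A point where one of them changes is a *corner*. We assign to that corner all links between the old and the new active facility. Each link is thereby assigned to one corner in the seam above its row and to one in the seam below.

Put $v=s-t$, which is $o(1)$ by antipodality. The function $v$ has slope 2 between corners. At a corner it drops by the total horizontal length of the links assigned there. It has the same sign as $h'$. Moreover $|h'|\ge c|v|$, because the tangents involved are close to directions in $\Theta$, where the curvature is bounded below.

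Finally, consider a stretch of seam of length $o(1)$. In each of its two rows, the links assigned to the stretch lie within $o(1)$ of one another. All these links are therefore parallel up to $o(1)$. By Lemma 2(iii), their vectors are equal up to $o(a)$.

### 4.2 Waste along a Seam

Cut the seam at every zero of $v$ that is not a corner, and call the pieces *humps*. Since $v$ only jumps downward, a hump has a rising side, where $v\ge0$, followed by a falling side, where $v\le0$. Its length is half the total horizontal length of its links.

Every hump has length $o(1)$. To see this, suppose that $v$ keeps its sign on an interval of fixed length. The total drop of $v$ there is $O(1)$, so there are $O(1/a)$ corners. Since $v$ has slope 2 between them, $\int|v|\ge ca$ on the middle third. The monotone function $h$ then changes by at least $ca$ on that third, so $|h|\ge ca/2$ on one of the outer thirds. This contradicts (9) and (10).

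**Rescaling.** Fix a hump, and let $b\asymp a$ be the horizontal length of one of its links. Measure $x,s,t,v$ in units of $b$.

In case (A), $g''$ is constant up to a factor $1+o(1)$ on the relevant range. Measuring $h$ in a suitable unit of order $a^2$, we get $h'=(2+o(1))v$.

In case (B), measure $s$ and $t$ from the abscissa of the nearby point where $\partial B$ meets one of the original axes. Let $\tilde g$ be $g$ minus its tangent at that point. Before rescaling, $\tilde g(s)$ is asymptotic to a multiple of $|s|^p$, and the same holds for the derivatives. Compare the active facility with its right neighbor, at horizontal distance $b'=(1+o(1))b$. Lemma 2(iii) gives

$$\tilde g(s)-\tilde g(s-b')\le O(a^2)=o(a^p).$$

The left neighbor gives the mirror inequality, and the same argument applies to $t$. After rescaling, with $h$ in a suitable unit of order $a^p$, we obtain

$$|s|,|t|\le\tfrac12+o(1),\qquad h'=p|s|^{p-1}\operatorname{sgn}s-p|t|^{p-1}\operatorname{sgn}t+o(1).$$

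In both cases we choose the unit of waste, which is of order $a^{1+2p}$, so that (10) bounds the waste below by $(1-o(1))\int h^2$.

**An upper bound on $\delta$.** For an efficient $u$, take a row lattice in which the corners of the two envelopes alternate at equal distances. One period consists of two humps of length $1/2$. On each of them, up to an additive constant and $o(1)$, the function $h$ is a rearrangement of $\xi^p+(1/2-\xi)^p$ for $0\le\xi\le1/2$. Its oscillation is at most $2^{-p-1}+o(1)$. Choosing the row spacing to center $h$ gives, for large $r$,

$$\frac{\delta(u)}2\le\frac{4^{-p}}{32}+o(1)\le w:=\frac{4^{-p}}{31}. \tag{12}$$

In the units of Section 2, every efficient vector therefore has $\delta(u)=O(a^{1+2p})$.

**Ramps.** Put $\lambda=1/2-\eta$. Let $\eta\to0$ so slowly that $a^{p-1}=o(\eta)$ and every link of the hump has horizontal length at least $2\lambda$. A *ramp* on the rising side is an interval of length $\lambda$ on which $v\ge2\xi$, where $\xi$ is the distance from its left end. Ramps on the falling side are defined symmetrically.

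On a ramp, $|h'|\ge2p\xi^{p-1}-o(1)$. This is immediate in case (A). In case (B), a rising ramp must end with $s=1/2+o(1)$ and $t=-1/2+o(1)$. As $s$ only jumps down and $t$ only jumps up, we get $s\ge\xi-o(1)$ and $t\le-\xi+o(1)$ throughout, which gives the claim.

Making a monotone function steeper increases its variance. The waste of a ramp is therefore at least

$$\min_\kappa\int_0^{1/2}(2\xi^p-\kappa)^2d\xi-o(1)=\frac{2\cdot4^{-p}p^2}{(2p+1)(p+1)^2}-o(1)\ge\frac{4^{-p}}6-o(1)\ge5w.$$

Here we used $12p^2-(2p+1)(p+1)^2=(p-1)(1+5p-2p^2)\ge0$ for $1\le p\le2$.

We next count ramps. Just before a corner inside the rising side we have $v\ge2\lambda$, so the preceding interval of length $\lambda$ is a ramp. An interval of length $\lambda$ without interior corners is also a ramp. Hence the first interval of length $\lambda$ on the rising side is a ramp, and each further interval of length $2\lambda$ contains one. The falling side is symmetric.

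If a hump has $n$ links, its side lengths satisfy $\lambda_1+\lambda_2\ge n\lambda$. The number of disjoint ramps is then at least

$$\Big\lfloor\frac{\lambda_1}{2\lambda}+\frac12\Big\rfloor+\Big\lfloor\frac{\lambda_2}{2\lambda}+\frac12\Big\rfloor\ge\Big\lfloor\frac n2\Big\rfloor.$$

Call a hump *simple* if $n=1$ and both sides are shorter than $\lambda$. Every other hump contains at least $\max(1,\lfloor n/2\rfloor)$ disjoint ramps, so its waste is at least $(n+1)w$. By (12), it pays $\delta(u)/2$ for each of its links and has a surplus of at least $w$.

**Simple humps.** We return to the units of Section 2. By symmetry, let the single link of a simple hump join $q$ and $q+u$ in $\mathcal A$, and let $q'$ be the active facility of $\mathcal B$. The hump has length $b/2$, and its corner is more than $\eta b$ from each end. The oscillation of $h$ on it is $O(a^p)$. If $|h|$ exceeds a large constant times $a^p$, then (10) already gives waste at least $\delta(u)/2$. We may therefore assume that $h=O(a^p)$.

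Consider the row lattice through $q$, $q+u$ and $q'$ with row vector $u$. It is symmetric about $(q+q')/2$ and about $(q+u+q')/2$. The abscissas of these two points are the ends of the hump, since $s=t$ there. The lattice consequently has the same envelopes as the design over the hump, and its other corners are more than $\eta b$ away from the hump. By symmetry, exactly half of its waste per period lies in this part of the layer. That half is at least $\delta(u)/2$. By (10), the design has waste at least $(1-o(1))\delta(u)/2$ on the hump.

If a neighboring hump is not simple, its surplus covers this small shortfall. Each surplus is used in this way at most twice.

If both neighbors are simple, there is no shortfall, as we now show. Neither the design nor the lattice has another corner within $c\eta a$ of the hump, and $a^p=o(\eta a)$. Let $z$ be in the layer over the hump.

- Suppose $z$ lies in a gap. The segment from $z$ to its nearest facility crosses an envelope within $O(a^p)$ of $z$, and that facility is active at the crossing. It must therefore be $q$, $q+u$ or $q'$. So $d(z)$ is at least as large in the design as in the lattice.
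- Suppose $z$ lies in an overlap. For a straight row, the corners of the envelope of radius $\rho$ are within $O(|\rho-1|)$ of those for radius 1. This is because the arcs of $\partial B$ cut off by the parallel chords $u$ and $u/\rho$ are nested. So the nearest facilities to $z$ in the two lattice rows are among $q$, $q+u$ and $q'$. These also belong to the rows of the design, whose overlap at $z$ is therefore at least as large.

The waste of the design thus dominates that of the lattice pointwise, and it is at least $\delta(u)/2$ on the hump.

Seams and humps are determined locally, so the constructions for different clean squares agree where they overlap. Adding the payments from the two sides of each link gives the following result.

**Lemma 6.** *For large $r$, the waste outside the heavy squares is at least the sum of $\delta(u)$ over all links with an end in a clean square.*

### 4.3 Lower Bound

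It remains to pay for the other efficient links. Let $\mathcal H$ be the total waste in heavy squares, and let $\mathcal S$ be the total slack of inefficient blocks.

There are at most $\mathcal H/\theta$ heavy squares. By Lemma 4 and the definition of efficiency, each inefficient block has $\sigma(K)\ge\theta n_K/2$. These blocks therefore contain at most $C\mathcal S/\theta$ facilities and junctions.

At a facility with three efficient links, two of them form a path that turns by at least $\pi/3$. If a square $S$ contains $j\ge1$ such facilities, Lemma 3 gives $\int_{S^+}\omega\ge cja$. The squares of $S^+$ that are not heavy supply only $o(a)$ of this. So there are at most $C\mathcal H/a$ such facilities in total.

In a tree of bounded degree, the number of leaves is at most 2 plus a constant times the number of vertices of degree at least three. Combining these counts, the number of squares that meet $\Omega$ and are not clean is at most

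$$C\Big(T+\frac{\mathcal H+\mathcal S}\theta\Big).$$

Next, root the tree. Links whose child lies in a given ball and whose parent does not determine distinct components in that ball. Each efficient link therefore contributes its own amount $M(u)\ge ca$ to $\iint m$. By (4), at most $Ca^{-1}(1+\int_{S^+}\omega)$ efficient links have an end in $S$.

Each efficient link has $\delta(u)=O(a^{1+2p})$. The sum of $\delta(u)$ over the efficient links not covered by Lemma 6 is thus at most $Ca^{2p}(T+(\mathcal H+\mathcal S)/\theta)$. Now (6), (7) and Lemma 6 give

$$Z-T^2\ge-\frac{|B|}3+\mathcal H+\mathcal S-Ca^{2p}\Big(T+\frac{\mathcal H+\mathcal S}\theta\Big)\ge-CT+\frac{\mathcal H+\mathcal S}2,$$

since $a^{2p}=o(\theta)$. Differentiability of $\ell$ entered only through Lemma 4, which concerns junctions.

**Proposition 2.** *Theorem 1 holds for every regular pair not covered by Proposition 1.*

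### 4.4 Polygonal Metrics

Let $B$ be a polygon, let $\ell$ be arbitrary, and exclude junctions. Suppose that $|u|$ is less than the distance between any two nonadjacent sides of $B$. Then each boundary of $\mathbb Zu+B$ is a line or a sawtooth with two slopes. Such a curve is symmetric about the midpoint of any of its segments. Reflecting the row in this midpoint generates a lattice with no waste, so $\delta(u)=0$ and $\sigma(u)\ge0$ by (7). Longer links have positive slack for large $r$, by Lemma 2(i). Lemma 1 gives $Z\ge T^2-|B|/3$, which completes the proof of Theorem 1.

## 5 Discussion

### 5.1 Direction and Spacing of the Rows

In the units of (1), Lemma 2 gives $\mu(r)\sim\sqrt{r/\tau_0}$. For a regular pair, the optimal row vector is efficient, so its direction approaches $\Theta^*$. On an $L_p$ plane, the rows approach a coordinate axis when $1<p<2$ and a diagonal when $2<p<\infty$.

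The ratio of facility spacing to row spacing is of order $a$. This is of order $r^{-1/2}(\log r)^{-1/3}$ in case (A) and $r^{-3/(2p+2)}$ in case (B).

### 5.2 Low Inbound Cost

The restriction to large $r$ is needed both for junctions and for general metrics.

On the Euclidean plane, let an optimal row lattice have step $d_0$ and row spacing $H$. Replace it by the triangular lattice of the same density, which does not increase the outbound cost. Pair up the rows. In each pair, join the three vertices of every upward triangle to its center, as in Gilbert and Pollak (1968). The pairs can be connected along the boundary at cost $O(T)$.

The new network has length $(\sqrt3\,d_0H/2)^{1/2}$ per facility. This is less than $d_0$ whenever $H/d_0<2/\sqrt3$. As $r\to0$, the optimal lattice tends to the triangular one, so $H/d_0\to\sqrt3/2$.

**Proposition 3.** *Under the Euclidean metric and for all sufficiently small $r>0$, a network with junctions costs strictly less per unit area than every row lattice.*

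Lattices can also fail when only tours are allowed, in contrast to the Euclidean theorem of Chen and Xie (2026).

**Proposition 4.** *There is a pair of smooth norms satisfying (A) such that, for all sufficiently small $r>0$, a periodic layout with a zigzag tour costs strictly less than $\mu(r)$ per unit area.*

Every edge of a tour on a lattice is at least as long as the shortest lattice vector. Proposition 4 therefore excludes all lattices, whatever the visiting order. In the example, the tour alternates between two adjacent lines of facilities and pulls them toward each other.

## 6 Conclusion

This paper shows that straight rows on a lattice are exactly optimal once inbound transportation is sufficiently expensive. For tours, this holds on every $L_p$ plane, and for every positively curved or polygonal outbound metric with any inbound metric. For the regular pairs with a differentiable inbound norm, it holds among all connected networks. This answers the question of Xie and Ouyang (2015) about other metrics at high inbound cost. The two examples show that the same answer cannot hold at all costs.

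The proof does not give a numerical value of $r_0$. It also leaves open whether lattices are optimal for tours at every $r$ when the inbound and outbound metrics coincide. The best branching layout at low inbound cost remains unknown, even on the Euclidean plane.

## Appendix A Proofs of the Lemmas and Propositions

### A.1 Proof of Lemma 2

Let $e$ be a Euclidean unit vector. For $|y|<A(e)$, let $\chi(y)$ be the length of the chord of $B$ parallel to $e$ at signed distance $y$ from the origin. Slicing parallel to $e$ gives

$$|\{0,\xi e\}+\rho B|-|\rho B|=\rho\int\min(\xi,\rho\chi(y))\,dy.$$

Hence $E=A-M$ satisfies

$$E(\xi e)=\xi\int j\Big(\frac{\chi(y)}\xi\Big)dy,\qquad j(x)=\begin{cases}\frac12-\frac x3,&x\le1,\\[2pt] \frac1{6x^2},&x\ge1.\end{cases} \tag{13}$$

The ratio $E(\xi e)/\xi$ is nondecreasing and tends to zero with $\xi$. For fixed $\xi>0$, it has a positive lower bound independent of $e$. With $\Delta=\tau_0\ell-A\ge0$, we have

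$$\sigma(\xi e)=\alpha-\varepsilon\xi A(e)+(1-\varepsilon)\xi\Delta(e)+E(\xi e). \tag{14}$$

We also have $\delta(u)\le C|u|^3$ for $|u|\le1$. To see this, place the rows on lines at outbound distance 2. There is then no overlap, and $(d-1)_+$ is $O(|u|)$ and is supported in strips of width $O(|u|)$.

The optimal row vector has $\sigma\le0$, so (14) forces $\varepsilon>0$. For $e\in\Theta$, (7) gives $\varepsilon\xi A(e)\le\alpha+E(\xi e)+C\xi^3$. Letting $r\to\infty$ and then $\xi\to0$ shows that $\varepsilon\to0$. The rest of (i) follows from (14).

If $\Delta(e)\ge C_0\varepsilon$ for a large constant $C_0$, then $\sigma(\xi e)\ge\alpha+\varepsilon\xi$ for all $\xi$. The remaining directions converge to $\Theta$. We claim that for these directions, uniformly for bounded $\xi$,

$$E(a\xi e)=\varepsilon a\big(k(e)\xi^{p+1}+o(1)\big), \tag{15}$$

where $k$ is positive and continuous.

In case (A), let $\kappa(e)$ be the curvature at the points with tangent $e$. A chord at small depth $y'$ from the tangent has $\chi^2\sim8y'/\kappa(e)$. So (13) gives $E(\xi e)\sim\kappa(e)\xi^3\log(1/\xi)/12$ as $\xi\to0$. This is (15) with $k=\kappa/12$.

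In case (B), $A$ is the conjugate $L_{p'}$ norm and $\Theta$ consists of the axes. If $\varphi$ is the angle to the nearest axis, then $\Delta(e)\asymp\varphi^p$. The remaining directions therefore have $\varphi=O(a)=o(a^{p-1})$. For these directions, a chord at depth $a^py'$ has $\chi/a\to2(py')^{1/p}$. Every chord also has length at least a constant times the $1/p$ power of its depth from the nearer tangent. Since $2/p>1$, dominated convergence in (13) gives (15) with $k$ constant.

Choose $\Lambda$ so that $k(e)\Lambda^p>A(e)+2$ near $\Theta$. By (14), (15) and the monotonicity of $E(\xi e)/\xi$, we have $\sigma(u)\ge\alpha+\varepsilon|u|$ for $|u|\ge\Lambda a$. For shorter vectors, $\delta(u)=O(a^3)=o(\varepsilon a)$. By (7), the minimum of $\sigma$ thus lies between $-o(\varepsilon a)$ and 0. It follows that

$$\frac\alpha{\varepsilon a}\to\max_{e\in\Theta}\ \max_{\xi>0}\big(\xi A(e)-k(e)\xi^{p+1}\big)>0.$$

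Enlarging $\Lambda$ gives the rest of (ii).

Let $\xi^*(e)$ be the unique inner maximizer, and let $\Theta^*$ be the set of outer maximizers. Efficient vectors have $\sigma=o(\varepsilon a)$, so after division by $a$ they approach these maximizers. This proves (iii).

If $\Theta^*$ is the whole circle, then we are in case (A), $\ell$ is a multiple of $A$, and $A^3/\kappa$ is constant. As a function of the angle, $A$ is a rotated support function of $B$, and $1/\kappa=A+A''$. Thus $A^3(A+A'')$ is constant. This equation makes $A$ smooth, and differentiating it gives $(A^2)'''+4(A^2)'=0$. Hence $A^2$ is a quadratic form, $B$ is an ellipse, and $A$ is a multiple of $\|\cdot\|$. ∎

### A.2 Proof of Lemma 3

The unit vector $n$ parallel to $e/|e|-e'/|e'|$ satisfies $n\cdot e\ge|e|\sin(\gamma/2)$ and $n\cdot e'\le-|e'|\sin(\gamma/2)$. Let $w\in\partial B$ have outer normal $n$, and let $q$ be a vertex of the path. Take $z$ in a small disk of fixed radius about $q-w/2$.

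The gradient of the norm is uniformly continuous away from the origin. For small $\eta_\gamma$, the function $\|\cdot-z\|$ therefore increases by at least $c_\gamma|e|$ along $e$ and decreases by at least $c_\gamma|e'|$ along $e'$. Its maximum over the vertices is less than 1, and it exceeds both end values by $c_\gamma\min(|e|,|e'|)$. Every radius in between has the required property. Integrating over the disk proves the lemma. ∎

### A.3 Proof of Lemma 4

For a differentiable norm on the plane, at most three edges meet at a junction of a shortest network (Lawlor and Morgan, 1994). A block with $n$ facilities thus has $n-2$ junctions, each of degree three. At a junction, the gradients of $\ell$ along the three outgoing edges sum to zero. No two of these edges can be opposite, since the third gradient would then vanish. By compactness, every two-edge path through a junction turns by at least a fixed angle $\gamma>0$.

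Treat all vertices of the block as facilities, which can only increase $G$. The count in Lemma 1 gives $G(X_K)\le\sum_eM(e)-W$, where $W=\iint(m-1)_+$ is computed for this tree.

Call an edge *long* if its length exceeds $\eta_\gamma/2$. At each junction, call the two shorter edges *minor*, breaking ties arbitrarily. Edges that are not minor at any junction are *major*. Let $L_0$ be the total length of the minor edges.

At a junction with no long edge, apply Lemma 3 to the two longer edges. This contributes to $W$ a constant times the second largest length, and these contributions add. At a junction with a long edge $e$, the same amount is supplied by a quarter of $\tau\ell(e)-M(e)$, by Lemma 2(i), if we take $e$ to be the longest edge there. Therefore

$$\sigma(K)\ge(n-1)\alpha+cL_0+\sum_e\beta(e),$$

where $\beta=(\tau\ell-M)/2$ on long edges and $\beta=\tau\ell-M$ on the others.

The minor edges contribute at least $-C\varepsilon L_0$, which is absorbed by $cL_0$. Let $n_1$ be the number of major edges. Call a major edge *medium* if its length is in $[a/\Lambda,\Lambda a]$, and let $n_2$ be the number of these. Lemma 2 gives

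$$\sigma(K)\ge cU-o(\alpha)n_2,\qquad U=(n-1-n_1)\alpha+L_0+\sum_{e\text{ major, not medium}}(\alpha+\varepsilon|e|). \tag{16}$$

Suppose that $j$ major edges join two junctions. Each junction meets at most one major edge, so $n_1+j\le n-2$. Hence $U\ge(j+1)\alpha+L_0$.

Deleting the major edges leaves $j+1$ subtrees that contain junctions, with total length $L_0$. For any small fixed $c'>0$, they can be covered by $C(j+1+L_0/a)$ sets of diameter $c'a$. Only a bounded number of medium edges start in any one of these sets. Otherwise two of them would also end within $c'a$ of each other, and one could be replaced by a shorter edge without disconnecting the tree.

It follows that $n_2\le C(j+1+L_0/a)$, so $\alpha n_2\le CU$. Then (16) gives $\sigma(K)\ge cU/2$. Since $\varepsilon a\asymp\alpha$, we also have $\alpha n+\varepsilon L(K)\le CU$. ∎

### A.4 Proof of Lemma 5

The summand is nondecreasing in $|e|$, so it suffices to treat a minimum spanning tree. By continuity, we may assume that $X$ is in general position. The tree is then part of the Delaunay triangulation.

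The remaining edges are dual to a spanning tree of the faces. Rooting that tree at the outer face matches these edges bijectively to the triangles, so that each edge is a side of its triangle. There are at most $2(N-1)$ triangles.

For equal disks, inclusion–exclusion is exact when restricted to the vertices, edges and triangles of the Delaunay triangulation (Naiman and Wynn, 1992; Edelsbrunner, 1995). Let $I_t(\rho)$ be the common area of two disks of radius $\rho$ whose centers are $t$ apart. Then

$$|X+\rho B|=I_0(\rho)+\sum_{e\in\mathcal T}\big(I_0(\rho)-I_{|e|}(\rho)\big)-\sum_{\text{triangles}}W(\rho). \tag{17}$$

Here $W(\rho)$ is the area covered by the two disks at the ends of the matched side, but not by the third disk.

Apply the linear functional $J[F]=\int_0^{R_2}(\max(R_1,\rho)-1)F'(\rho)\,d\rho$ to (17). We have $J[I_t]=\psi(t)$, and the integral in the lemma equals $-J[\,|X+\rho B|\,]$. It remains to show that $J[W]\le\psi^*$.

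Let the matched side have length $t$, and put $\phi_t(\rho)=4\arccos\min(1,t/2\rho)$. Then $I_t'=\rho\phi_t$ and $W'=\rho(\phi_t-\vartheta)$, where $\rho\vartheta(\rho)$ is the perimeter of the intersection of all three disks. That intersection is a convex subset of the lens, so $0\le\vartheta\le\phi_t$.

The function $\vartheta$ is nondecreasing. Indeed, the boundary arc centered at a vertex $q$ consists of the points at distance $\rho$ from $q$ for which $q$ is the farthest of the three vertices. This property persists when the point moves radially away from $q$.

If $t\ge2$, put $t'=t$. Otherwise choose $t'\in[t,2]$ with $\phi_{t'}(1)=\phi_t(1)-\vartheta(1)$. Since $\partial_\rho\phi_t=4t/(\rho\sqrt{4\rho^2-t^2})$ increases with $t$, the difference $\phi_t-\vartheta-\phi_{t'}$ is nonincreasing for $\rho\ge t'/2$. It is nonnegative for smaller $\rho$. In both cases, it is nonnegative for $\rho\le1$ and nonpositive for $\rho\ge1$. The weight in $J$ has the opposite signs, so $J[W]\le J[I_{t'}]\le\psi^*$. ∎

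### A.5 Proof of Proposition 4

In polar coordinates, let $\|z\|=|z|(1+\eta\cos6\varphi)$, with $\eta>0$ small and fixed. This norm has positive curvature. Let $\ell$ be a smooth norm that is invariant under rotation by $60^\circ$, with $\ell(1,0)=1$ and $\nabla\ell(1,0)=(1,1/2)$. Such a norm exists because $\arctan(1/2)<30^\circ$: round the corners of a regular hexagon and rotate it.

For a triangle $\Delta$, let $\phi(\Delta)$ be twice the integral over $\Delta$ of the distance to its nearest vertex. For nearly equilateral $\Delta$ and small $\eta$, this is the outbound cost per facility of the lattice generated by $\Delta$. It is smooth in $(\eta,\Delta)$, because the bisectors are smooth and meet transversally.

**The Hessian at $\eta=0$.** For $r=0$, the optimal lattices are exactly the rotations of one triangular lattice. This is because the regular hexagon uniquely minimizes mean distance among convex polygons of given area with at most six sides (Fejes Tóth, 1972; Xie and Ouyang, 2015).

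Choose units in which its triangle $\Delta_0$ has side 1. Let $f$ be the set-up cost and $\mu_r$ the optimal row-lattice cost in these units. The change of units multiplies $r$ by a constant. Put $V(\Delta)=f+\phi(\Delta)-2\mu_0|\Delta|$, and deform $\Delta_0$ by $I+F$, where

$$F=\begin{pmatrix}x_1+x_3&x_4-x_2\\x_4+x_2&x_1-x_3\end{pmatrix}.$$

If $\Delta$ has sides $t_1,t_2,t_3$, then $\phi(\Delta)$ is the integral of $2|\Delta|-\pi\rho^2+\sum_iI_{t_i}(\rho)$ from 0 to the circumradius. The integrand vanishes to second order at the circumradius. Up to third-order terms, we may therefore integrate to $1/\sqrt3$ instead.

The function $Y(t)=\int_0^{1/\sqrt3}I_t(\rho)\,d\rho$ has $Y'(1)=\frac18\log3-\frac16$ and $Y''(1)=\frac14\log3$. Stationarity under dilation makes the coefficient of $\det(I+F)$ in $V$ equal to $-\frac32Y'(1)$. Expanding gives the quadratic part

$$Q(F)=\beta_1x_1^2+\beta_2x_2^2+\beta_3(x_3^2+x_4^2), \tag{18}$$

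where $\beta_2=0$ and

$$\beta_1=\tfrac32(Y''-Y')=\frac{4+3\log3}{16}\approx0.456,\qquad \beta_3=\tfrac34(Y''+3Y')=\frac{15\log3-12}{32}\approx0.140.$$

**Small $\eta>0$.** Every optimal lattice at $r=0$ is close to a triangular one. Write it as a symmetric deformation followed by a rotation through an angle $\varphi_0$. Since $\beta_1,\beta_3>0$, the best symmetric deformation is unique for each $\varphi_0$. By sixfold symmetry, it is a dilation.

On triangular lattices of side 1, $\phi$ equals a constant plus $\eta c_0\cos6\varphi_0+O(\eta^2)$, in the $C^2$ sense. Here $c_0=\frac14\int_{-\pi/6}^{\pi/6}\sec^3\varphi\cos6\varphi\,d\varphi<0$. Together with reflection symmetry, this shows that the optimal lattice is unique, has $\varphi_0=0$, and is a nondegenerate minimum.

Rescale its side to 1. By symmetry, its Hessian again has the form (18), now with $\beta_2>0$. The coefficients tend to the values above as $\eta\to0$.

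**Small $r>0$.** Let $u_1,u_2$ be the sides of $\Delta_0$ at angles $60^\circ$ and $120^\circ$. By compactness and sixfold symmetry, we may take the optimal row lattice to be generated by a triangle $\Delta=(I+F)\Delta_0$ near $\Delta_0$, with row vector $(I+F)u_1$. Put $V_r=V-2(\mu_r-\mu_0)|\Delta|$, noting that $\mu_r-\mu_0=O(r)$. Then, for $F$ near zero,

$$\min_F\big[V_r((I+F)\Delta_0)+r\ell((I+F)u_1)\big]=0. \tag{19}$$

Let $F'$ be a matrix whose first column is zero and whose second column is $(y_1,y_2)$. The triangles $\Delta_\pm=(I+F\pm F')\Delta_0$ have the same base, so alternating strips of them tile the plane. Run the route in a zigzag through each strip of $\Delta_+$, and join these paths along the boundary. The cost per facility minus $\mu_r$ times the area per facility is at most

$$\frac{V_r(\Delta_+)+V_r(\Delta_-)}2+\frac r2\sum_{i=1}^2\ell\big((I+F+F')u_i\big). \tag{20}$$

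Since $Q$ is positive definite, the local minimizers of (19) and (20) are $O(r)$. We can therefore compare their second-order expansions. The constant terms and the terms in $x_1,x_2$ are the same in both.

The linear term in $(x_3,x_4)$ has norm $r\sqrt5/2$ in (19). In (20) it has half that norm, being the mean of two such vectors at an angle of $120^\circ$. Minimizing over $(x_3,x_4)$ gives $-5r^2/(16\beta_3)$ and $-5r^2/(64\beta_3)$, respectively. In addition, (20) contains the terms

$$\frac{\beta_2+\beta_3}4y_1^2+\frac{\beta_1+\beta_3}4y_2^2+\frac{3r}4\Big(y_2-\frac{y_1}2\Big).$$

Using (19), the minimum of (20) is therefore

$$\frac{3r^2}{64}\Big(\frac5{\beta_3}-\frac3{\beta_2+\beta_3}-\frac{12}{\beta_1+\beta_3}\Big)+o(r^2).$$

At $\eta=0$, the bracket equals $2/\beta_3-12/(\beta_1+\beta_3)$, which is negative because $\beta_1<5\beta_3$. It stays negative for small $\eta>0$. For such an $\eta$ and all sufficiently small $r$, the zigzag layout costs strictly less than $\mu_r$ per unit area. ∎
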